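# Negative dual stepsizes save three-block ADMM at most a logarithm on worst-case quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao [Gao26] showed that alternating the sign of the dual stepsize makes multi-block ADMM converge on nonsingular linear systems. We determine how far this idea extends to equality-constrained convex quadratic programs with a unique primal-dual solution. The penalty and the block order are fixed, and the dual stepsizes are arbitrary real numbers chosen independently of the iterates. For every $\varepsilon>0$, we construct one three-block program on which every schedule diverges if the long-run average of $\min\{\gamma_k^2,1\}$ exceeds $\varepsilon$, whatever its signs. As a consequence, no schedule converges linearly on all such programs, although every subexponential rate is attainable. We also show that, with three blocks, any schedule needs $\Omega(\kappa_p\sqrt{\kappa_d})$ iterations to halve the worst-case error, where $\kappa_p$ and $\kappa_d$ bound the primal and dual condition numbers. A nonnegative schedule matches this bound up to a factor $O(\log 2\kappa_d)$.

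## 1 Introduction and background

An iteration of multi-block ADMM is one Gauss–Seidel sweep on the augmented Lagrangian, followed by the dual update $\lambda^+=\lambda+\gamma(Ax^+-b)$. We take the penalty to be $1$; any other fixed value amounts to rescaling the objective. With $\gamma=1$ and three blocks, ADMM can diverge on a linear system [CHYY16]. Inspired by the negative stepsizes of [SA25], Gao [Gao26] showed that $\gamma_k=(-1)^k$ converges on every nonsingular linear system. Two small computations indicate what room is left.

**Linear systems.** Consider $Ax=0$ with $A$ invertible. Let $G$ be the Gauss–Seidel matrix of $A^\top A$, and let $Gv=(1-q)v$. On states $x=\alpha v$, $\lambda=\beta Av$, ADMM reads

$$\alpha^+=(1-q)\alpha-q\beta,\qquad \beta^+=\beta+\gamma\alpha^+ .$$

This map has determinant $1-q$ for every $\gamma$. Hence any $N$ steps have spectral radius at least $\rho(G)^{N/2}$. The computation in [Gao26, Lemma 3] gives equality for each period of the alternating rule, so that rule is optimal on linear systems.

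**Adding an objective.** Now take $A=I+20\,\mathbf 1\mathbf 1^\top\in\mathbb R^{3\times3}$ and solve

$$\min\ 12\|y\|^2\quad\text{subject to}\quad Ax+y=0,$$

with blocks $x_1$, $x_2$ and $(x_3,y)$. The nonzero eigenvalues $1-q$ of $G$ satisfy $q^2-(3t-t^3)q+3t^2-2t^3=0$ with $t=1/1241$. Their eigenvectors satisfy $A_3^\top Av=0$. Putting $y=\zeta Av$ and $\eta=1/25$, we therefore get

$$\alpha^+=(1-q)\alpha-q(\beta+\zeta),\qquad \zeta^+=-\eta(\beta+\alpha^+),\qquad\beta^+=\beta+\gamma(\alpha^++\zeta^+).$$

With $p=(1-\eta)q$, the pair $\big((1-\eta)((1-q)\alpha-q\zeta),\ \beta\big)$ is multiplied by

$$\begin{pmatrix}1-p&-p(1-\eta-p)\\ \gamma&1-\gamma(\eta+p)\end{pmatrix}.$$

The product of the matrices for $\gamma=1$ and $\gamma=-1$ has eigenvalues

$$1-\tfrac{\eta^2}{2}-(1-\eta^2)q\pm\sqrt{\tfrac{\eta^4}{4}-\eta(2+\eta)(1-\eta)^2q(1-q)} .$$

For $q\approx(1.2087+0.6971i)\cdot10^{-3}$, one of them is approximately $1.00065-0.01056i$. So the alternating rule diverges on this least-squares form of a linear system.

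One example excludes only one rule. Longer periods, aperiodic signs and occasional long steps all remain available, which leads to our question.

*What is the best that any sequence of real dual stepsizes can achieve on quadratic programs?*

### 1.1 Multi-block ADMM on quadratic programs

After moving the primal-dual solution to the origin, the problem is

$$\min\ \sum_{i=1}^m\tfrac12x_i^\top H_ix_i\quad\text{subject to}\quad\sum_{i=1}^mA_ix_i=0,\qquad H_i\succeq0 .$$

Write $H=\operatorname{diag}(H_i)$ and $S=H+A^\top A$. We call the problem *regular* if $A$ has full row rank and $S\succ0$; equivalently, its primal-dual solution is unique. Let $D$ and $L$ be the block diagonal and block lower-triangular parts of $S$. ADMM is

$$x^k=x^{k-1}-L^{-1}(Sx^{k-1}+A^\top\lambda^{k-1}),\qquad\lambda^k=\lambda^{k-1}+\gamma_kAx^k .$$

For $w^k=(x^k,\lambda^k)$ we write $w^N=\mathcal M_Nw^0$. The spectral radius $\rho(\mathcal M_N)$ is a lower bound on the worst-case error ratio in every norm.

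Our first result is a single instance on which no pattern of signs helps.

**Theorem 1.** *For every $\varepsilon\in(0,1]$ there are a regular three-block problem with $O(\log(2/\varepsilon))$ variables and a number $\sigma>0$ with the following property. For all $N\geq1$ and all real $\gamma_1,\dots,\gamma_N$,*

$$\frac1N\sum_{k=1}^N\min\{\gamma_k^2,1\}\ge\varepsilon\quad\Longrightarrow\quad\rho(\mathcal M_N)\ge e^{\sigma N}.$$

The stepsizes may be unbounded and may be tuned to the instance. Our second result allows small stepsizes too. For $\kappa_p,\kappa_d\ge1$, let $\mathcal Q_m(\kappa_p,\kappa_d)$ be the class of regular $m$-block problems with

$$D\preceq\kappa_pS,\qquad AS^{-1}A^\top\succeq\kappa_d^{-1}I .$$

Thus $\kappa_p$ controls the speed of Gauss–Seidel, and $\kappa_d$ controls that of the exact method of multipliers. Nonsingular linear systems have $\kappa_d=1$.

**Theorem 2.** *There is an absolute constant $C$ for which the following hold.*

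*(a) Let $\max\{\kappa_p,\kappa_d\}\ge C$. For all $N\ge1$ and all real $\gamma_1,\dots,\gamma_N$, some problem in $\mathcal Q_3(\kappa_p,\kappa_d)$ has*

$$\rho(\mathcal M_N)\ge\exp\Big(-\frac{CN}{\kappa_p\sqrt{\kappa_d}}\Big).$$

*(b) For all $m,\kappa_p,\kappa_d$, there is a nonnegative schedule of length $N\le Cm^2\kappa_p\sqrt{\kappa_d}\log(2\kappa_d)$ such that $\rho(\mathcal M_N)\le\frac12$ throughout $\mathcal Q_m(\kappa_p,\kappa_d)$.*

Gao's rule converges linearly without any knowledge of the linear system. On quadratic programs, the rates attainable without such knowledge are exactly the subexponential ones.

**Corollary 3.** *(a) For every real sequence $(\gamma_k)$, some regular three-block problem and some starting point give $\limsup_N\|w^N\|^{1/N}\ge1$.*

*(b) For every function $\varphi(N)=o(N)$, some sequence $\gamma_k\in\{0,1\}$ gives $\|w^N\|=O(e^{-\varphi(N)})$ on every regular problem. The implied constant depends on the problem and the starting point.*

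The closest negative results concern constant positive stepsizes. Besides its counterexample, [CHYY16] gives numerical evidence that no small constant works for all problems. Xu and Wang [XW26, Theorem 3.2] prove this for quadratic programs with a nonnegative slack block. Such examples do not by themselves constrain signed schedules, since alternation repairs the example of [CHYY16]. On the positive side, small problem-dependent stepsizes [HL17] and diminishing stepsizes [HCW+20] converge under suitable assumptions. Negative dual steps also appear in nonconvex ADMM [SS24].

Our proofs average a log-determinant over a circle, as in Bode's sensitivity integral [Bod45]. The use of a complex parameter to bound matrix products from below goes back to Herman [Her83]. The upper bound combines the inexact method of multipliers with the Chebyshev step ordering of [LF71, AGZ21]. The new ingredients are the hard instances and the lower bounds drawn from them.

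The proofs are in Section 2. In summary:

- Alternation is optimal on linear systems, but it can diverge once an objective is present.
- No pattern of signs makes stepsizes of fixed magnitude safe on all quadratic programs.
- For three blocks, the best signed schedule is within a logarithm of an inexact method of multipliers in the worst case.

## 2 Analyzing ADMM with arbitrary dual stepsizes

We build an instance on which ADMM is a scalar feedback loop with gain $\gamma_k$. The transfer function of this loop maps a certain circle into an open half-plane. That property lets us compare the loop, through Harnack's inequality, with simpler loops whose growth can be computed.

Below, $C$ denotes an absolute constant that may change from line to line, and $\log_+=\max\{\log,0\}$. We first record a standard estimate.

**Lemma 4.** *On $\mathcal Q_m(\kappa_p,\kappa_d)$, the matrix $\tilde G=S^{1/2}(I-L^{-1}S)S^{-1/2}$ satisfies $\|\tilde G\|^2\le1-1/(m^2\kappa_p)$.*

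**Proof.** Let $Lh=-Sx$. Since $L+L^\top-S=D$, we have $\|x+h\|_S^2=\|x\|_S^2-\|h\|_D^2$. Every block of $D^{-1/2}LD^{-1/2}$ has norm at most $1$. Hence

$$\|x\|_S^2=\|Lh\|_{S^{-1}}^2\le\kappa_p\|Lh\|^2_{D^{-1}}\le m^2\kappa_p\|h\|_D^2.\qquad\square$$

**The instance.** We use complex variables. Identifying $\mathbb C$ with $\mathbb R^2$ gives a real problem with the same spectral radii. Fix an integer $n\ge0$ and $0<\sigma\le4^{-n-1}$, and set

$$q_j=4^j\sigma,\qquad W_j=10^{-4}\sigma\,(1.01)^j,\qquad\delta_j=W_j-W_{j-1}.$$

The three blocks are $u,v\in\mathbb C^{n+1}$ and $y\in\mathbb C^{2n+2}$. For $\xi=(u,v)$, define a diagonal matrix $Q$ and a vector $a$ by

$$\xi^*Q\xi=\sigma|v_0|^2+\sum_{j=1}^nq_j(|u_j|^2+|v_j|^2),\qquad a^*\xi=\sqrt{W_0}\,(u_0+4v_0)+\sum_{j=1}^n\sqrt{2\delta_j}\,(u_j+v_j).$$

Also let

$$\Sigma=\begin{pmatrix}I&\frac i2I\\-\frac i2I&I\end{pmatrix},\qquad\Lambda=\begin{pmatrix}I&0\\-\frac i2I&I\end{pmatrix},\qquad E=(\Sigma-Q-aa^*)^{1/2}.$$

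The square root exists because $\Sigma\succeq\frac12I$, $Q\preceq\frac14I$ and $\|a\|^2\le17W_n\le\frac14$. The instance $\mathcal P(n,\sigma)$ is

$$\min\ \tfrac12\xi^*Q\xi\quad\text{subject to}\quad a^*\xi=0,\quad E\xi+y=0 .$$

Here $\ker H$ consists of the coordinates $u_0$ and $y$, and $A$ maps it bijectively onto the constraint space. So the problem is regular. Since $Sx=A^*Ax$ on $\ker H$, we also get $AS^{-1}A^*=I$. Finally, $D=I$.

**The scalar loop.** Consider states in which $E\xi+y$ and its multiplier both vanish. The $y$-update preserves this subspace. The Hessian of the augmented Lagrangian in $\xi$ is $\Sigma$. With $\lambda$ denoting the remaining scalar multiplier, ADMM becomes

$$\xi^+=\xi-\Lambda^{-1}\big(Q\xi+a(\lambda+a^*\xi)\big),\qquad\lambda^+=\lambda+\gamma a^*\xi^+ .$$

This map has the form $M_0-\gamma\mathbf b\mathbf c^\top$ in dimension $d=2n+3$. Here $\mathbf b$ is the last coordinate vector and $\mathbf c^\top(\xi,\lambda)=-a^*\xi^+$. By Lemma 4, $\rho(M_0)\le1$.

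We call any triple $(M_0,\mathbf b,\mathbf c)$ with $\rho(M_0)\le1$ a *system*. Its *order* is the size of $M_0$, and its *transfer function* is $K(z)=\mathbf c^\top(zI-M_0)^{-1}\mathbf b$.

Write $s=z-1$. Solving $(zI-M_0)(\xi,\lambda)=\mathbf b$ for our system gives $\lambda=1/s$ and $(s\Lambda+Q)\xi=-a(\lambda+a^*\xi)$. Therefore

$$K=\frac zs\cdot\frac{\Psi}{1+\Psi},\qquad\Psi=a^*(s\Lambda+Q)^{-1}a=W_0\Big(\frac1s+\frac{16+2i}{s+\sigma}\Big)+\sum_{j=1}^n\frac{\delta_j}{s+q_j}\Big(4+\frac{is}{s+q_j}\Big).$$

We will compare $K$ with

$$\hat K=\frac zs\Big(\frac{W_0}{s+\sigma}+\sum_{j=1}^n\frac{\delta_j}{s+q_j}\Big).$$

This function has real coefficients, is strictly proper, and has simple poles in $[0,1]$. It is the transfer function of a system of order $n+2\le d$.

Put $R=\sqrt{1-\sigma}$, so that $\log(1/R)\le\sigma$. For $|z|=R$, let $J$ be the number of indices $j\in\{1,\dots,n\}$ with $q_j\le|s|$, and let $W=W_J$.

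**Lemma 5.** *On $|z|=R$, the functions $F=-|s|^2K$ and $\hat F=-|s|^2\hat K$ satisfy*

$$W/3\le\operatorname{Im}F\le|F|\le20W,\qquad|\hat F-W|\le W/3 .$$

*If $\sigma=4^{-n-1}$, then also $W\ge W_n|s|^2/4$.*

**Proof.** On the circle, $s+\sigma=-z\bar s$. Hence $|s+\sigma|=R|s|$ and $z/s=-(s+\sigma)/|s|^2$. For $j\ge1$,

$$|s+q_j|^2=(1-q_j)|s|^2+q_j(q_j-\sigma)\ge\tfrac34(|s|^2+q_j^2).$$

Let $h_j=(s+\sigma)/(s+q_j)$ and $h_j'=s/(s+q_j)$. Both have modulus at most $2$. Define

$$(\chi_j,\epsilon_j)=(1,4^{j-J})\ \text{ for } j\le J,\qquad(\chi_j,\epsilon_j)=(0,4^{J+1-j})\ \text{ for } j>J .$$

The lower bound on $|s+q_j|$ gives $|h_j-\chi_j|\le2\epsilon_j$ and $|h'_j-\chi_j|\le2\epsilon_j$. It follows that $|h_jh_j'-\chi_j|\le6\epsilon_j$. Summing two geometric series gives $\sum_j\delta_j\epsilon_j\le0.03W$.

Since $\hat F=W_0+\sum_j\delta_jh_j$ and $W=W_0+\sum_j\delta_j\chi_j$, the bound on $\hat F$ follows. Similarly,

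$$F_0:=(s+\sigma)\Psi=W_0\Big(16+2i+\frac{s+\sigma}s\Big)+(4+i)(W-W_0)+\mathrm{err},\qquad|\mathrm{err}|\le0.42W .$$

Thus $\operatorname{Im}F_0\ge W/2$ and $|F_0|\le19W$. We have $|s|\ge4^J\sigma/2$ and $W\le10^{-4}4^J\sigma$, so $|\Psi|=|F_0|/(R|s|)\le1/200$. Therefore $F=F_0/(1+\Psi)$ is within $W/10$ of $F_0$.

The last claim is clear if $J=n$, since $|s|\le2$. If $J<n$, then $|s|<q_{J+1}=4^{J-n}$, so $|s|^2\le(1.01)^{J-n}$. $\square$

**A determinant formula.** Fix real $\gamma_1,\dots,\gamma_N$. Let $\Gamma=\operatorname{diag}(\gamma_k)$, let $\Pi$ be the cyclic shift $(\Pi f)_k=f_{k+1}$ on $\mathbb C^N$, and let $Z_\theta=Re^{i\theta}\Pi$. We write $\langle\cdot\rangle$ for the average over $\theta\in[-\pi,\pi]$.

For any transfer function $K$ without poles on $|z|=R$, the matrix $K(Z_\theta)$ is circulant, hence normal. Its eigenvalues are the values of $K$ at $N$ equally spaced points of that circle. Define

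$$\mathcal I(K)=\big\langle\log|\det(I+\Gamma K(Z_\theta))|\big\rangle .$$

**Lemma 6.** *Take any system of order $d'$ whose transfer function $K$ has no pole on $|z|=R$. Let $M_k=M_0-\gamma_k\mathbf b\mathbf c^\top$ and $\mathcal M=M_N\cdots M_1$. Then, counting eigenvalues with multiplicity,*

$$\mathcal I(K)=\sum_{\mu\in\operatorname{spec}\mathcal M}\log_+\frac{|\mu|}{R^N}-N\sum_{\mu\in\operatorname{spec}M_0}\log_+\frac{|\mu|}R .$$

*In particular, $-d'\sigma N\le\mathcal I(K)\le d'(\log_+\rho(\mathcal M)+\sigma N)$.*

**Proof.** Block elimination gives $\det(z\Pi\otimes I-\operatorname{diag}(M_k))=\pm\det(z^NI-\mathcal M)$, with a sign depending only on $N$ and $d'$. Divide by the same identity for $\Gamma=0$ and use $\det(I+XY)=\det(I+YX)$. For all but finitely many $z=Re^{i\theta}$, this yields

$$\det(I+\Gamma K(Z_\theta))=\frac{\det(z^NI-\mathcal M)}{\det(z^NI-M_0^N)} .$$

Now apply $\langle\log|R^Ne^{iN\theta}-\mu|\rangle=\log R^N+\log_+(|\mu|/R^N)$ to each eigenvalue. $\square$

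The next lemma is the main step. It says that stability of ADMM on one instance bounds $\mathcal I$ for a whole family of loops, which need not come from optimization problems.

**Lemma 7.** *Let $K'$ be the transfer function of a system of order at most $d$. Suppose that $F'=-|s|^2K'$ satisfies $W/3\le\operatorname{Im}F'\le|F'|\le10^4W$ on $|z|=R$. Then*

$$\mathcal I(K')\le Cd\,\big(\log_+\rho(\mathcal M_N)+\sigma N\big),$$

*where $\mathcal M_N$ is the ADMM matrix of $\mathcal P(n,\sigma)$.*

**Proof.** Let $\Omega$ be the set of complex numbers within distance $10^{-5}$ of $[0,1]$. For $t\in\Omega$, put $K_t=(1-t)K+tK'$. By Lemma 5 and the hypothesis,

$$\operatorname{Im}(-|s|^2K_t)\ge W/3-W/5>0\quad\text{on the circle.}$$

Writing $T=K_t(Z_\theta)$, we get $\operatorname{Im}f^*Tf<0$ for all $f\ne0$.

If $f=-\Gamma Tf$, then $f^*Tf=-(Tf)^*\Gamma(Tf)$ is real, which forces $f=0$. Hence $\det(I+\Gamma T)$ never vanishes, and $t\mapsto\mathcal I(K_t)$ is harmonic on $\Omega$.

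Each $K_t$ comes from a direct sum of two systems, of total order at most $2d$. By Lemma 6, $\mathcal I(K_t)+2d\sigma N\ge0$. Harnack's inequality on the fixed domain $\Omega$ gives

$$\mathcal I(K')+2d\sigma N\le C\big(\mathcal I(K)+2d\sigma N\big).$$

The upper bound of Lemma 6 completes the proof, since our loop is a restriction of ADMM to an invariant subspace. $\square$

We need one more matrix inequality.

**Lemma 8.** *If $X,Y$ are Hermitian and $\|Y\|\le\frac12$, then*

$$\sum_{\pm}\log\big|\det\big(I\pm iX(I+iY)\big)\big|\ge\tfrac23\log\det(I+X^2).$$

**Proof.** Let $V=(I+iX)^{-1}X$, so that $\|V\|\le1$. The two matrices factor as $(I+iX)(I-VY)$ and $(I-iX)(I+V^*Y)$. Moreover, $|\det(I+V^*Y)|=|\det(I+VY)|$. The left side therefore equals

$$\log\det(I+X^2)+\sum_{\mu\in\operatorname{spec}(VY)}\log|1-\mu^2| .$$

Each $|\mu|\le\frac12$, so $\log|1-\mu^2|\ge-\frac43|\mu|^2$. By Schur's inequality,

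$$\sum|\mu|^2\le\|VY\|_F^2\le\tfrac14\operatorname{tr}\big(X^2(I+X^2)^{-1}\big)\le\tfrac14\log\det(I+X^2).\qquad\square$$

### 2.1 Proof of Theorem 1

Take $\sigma=4^{-n-1}$. By Lemma 5, we may apply Lemma 7 to $K'=i\hat K$. It remains to bound $\mathcal I(i\hat K)$ from below.

Write $\hat K(Z_\theta)=-P^{1/2}(I+iY)P^{1/2}$. Here $P$ and $Y$ are the Hermitian circulants with eigenvalues $\operatorname{Re}\hat F/|s|^2$ and $\operatorname{Im}\hat F/\operatorname{Re}\hat F$. Lemma 5 gives $\|Y\|\le\frac12$ and

$$\frac{\operatorname{Re}\hat F}{|s|^2}\ge\max\Big\{\frac{2W_0}{3|s|^2},\ \frac{W_n}6\Big\}.\tag{1}$$

Since $\hat K$ has real coefficients, complex conjugation and the substitution $\theta\mapsto-\theta$ show that $\mathcal I(i\hat K)=\mathcal I(-i\hat K)$. Lemma 8 with $X=P^{1/2}\Gamma P^{1/2}$ then gives

$$\mathcal I(i\hat K)\ge\tfrac13\big\langle\log\det(I+X^2)\big\rangle .$$

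Let $\Delta=\operatorname{diag}(\min\{|\gamma_k|,1\})$ and $B=\frac{W_n}6P$. By (1),

$$X^2=P^{1/2}\Gamma P\Gamma P^{1/2}\succeq\tfrac{W_n}6P^{1/2}\Gamma^2P^{1/2}\succeq B^{1/2}\Delta^2B^{1/2}.$$

The signs of the stepsizes have disappeared. It follows that

$$\log\det(I+X^2)\ge\operatorname{tr}\log(I+\Delta B\Delta)\ge\operatorname{tr}\big(\Delta\log(I+B)\Delta\big).$$

For the last step, take an orthonormal eigenbasis $(f_l)$ of $\Delta B\Delta$ and put $g_l=\Delta f_l$. Since $\|g_l\|\le1$, Jensen's inequality gives $\log(1+g_l^*Bg_l)\ge g_l^*\log(I+B)g_l$. Now sum over $l$.

The circulant $\log(I+B)$ has constant diagonal. Using (1) and $|Re^{i\theta}-1|^2\le\sigma^2+\theta^2$, we obtain

$$\mathcal I(i\hat K)\ge\frac13\Big(\sum_k\min\{\gamma_k^2,1\}\Big)\Big\langle\log\Big(1+\frac{W_0W_n}{9(\sigma^2+\theta^2)}\Big)\Big\rangle .$$

Let $\theta_0=\sqrt{W_0W_n}=10^{-4}(1.01)^{n/2}\sigma\le1$. Once $n$ exceeds an absolute constant, $\theta_0\ge\sigma$. The logarithm is then at least $\log(19/18)$ for $|\theta|\le\theta_0$. Under the hypothesis of the theorem, $\mathcal I(i\hat K)\ge\varepsilon N\theta_0/C$, and Lemma 7 yields

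$$\log_+\rho(\mathcal M_N)\ge\Big(\frac{\varepsilon\,(1.01)^{n/2}}{C(2n+3)}-1\Big)\sigma N .$$

A suitable $n=O(\log(2/\varepsilon))$ makes the bracket at least $1$. $\square$

### 2.2 Proof of Theorem 2

**The lower bound.** For $\mathcal P(0,\sigma)$ we have $D=I$, $\|E\|\le2$ and

$$x^*Sx=\sigma|v_0|^2+10^{-4}\sigma|u_0+4v_0|^2+\|E\xi+y\|^2 .$$

So $\mathcal P(0,\sigma)\in\mathcal Q_3(C_0/\sigma,1)$ for an absolute constant $C_0\ge2$.

Suppose first that $\kappa_p\ge4C_0$, and set $\sigma=C_0/\kappa_p$. We may assume that $\rho(\mathcal M_N)\le1$ on $\mathcal P(0,\sigma)$, since otherwise we are done.

For $c\in[1/\kappa_d,1]$, consider the real problem

$$\min\ \tfrac12(1-c)\sigma x_1^2\quad\text{subject to}\quad\sqrt{c\sigma}\,x_1=0,\quad Rx_1+x_2=0,\quad x_3=0 .$$

It has $D=I$, $\lambda_{\min}(S)=1-R\ge\sigma/2$ and $AS^{-1}A^\top=\operatorname{diag}(c,1,1)$. It therefore belongs to $\mathcal Q_3(\kappa_p,\kappa_d)$.

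The subspace where the last two residuals and their multipliers vanish is invariant. On it, the first residual $r$ and its multiplier obey

$$r^+=R^2r-c\sigma\lambda,\qquad\lambda^+=\lambda+\gamma r^+ .$$

This recursion defines a system for every complex $c$. Its transfer function is $cK^\circ$, where $K^\circ=\sigma z/(s(s+\sigma))$. On the circle, $K^\circ=-\sigma/|s|^2$.

Let $f(c)$ be the logarithm of the spectral radius of $N$ steps of the recursion. Each step has determinant $R^2$, so $f$ is continuous and $f\ge N\log R\ge-\sigma N$. The two eigenvalues of the $N$-step matrix have moduli on opposite sides of $R^N$, and $M_0$ has eigenvalues $1$ and $R^2$. Hence Lemma 6 gives

$$f(c)=\mathcal I(cK^\circ)=\big\langle\log|\det(I-cX^\circ)|\big\rangle,\qquad X^\circ=(P^\circ)^{1/2}\Gamma(P^\circ)^{1/2},\quad P^\circ=-K^\circ(Z_\theta)\succ0 .$$

In particular, $f$ is subharmonic and $f(0)=0$.

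For $n=0$ we have $W=10^{-4}\sigma$, so Lemma 7 applies to $iK^\circ$ and gives $f(i)\le C\sigma N$. Since $X^\circ$ is Hermitian, $|\det(I-c^2(X^\circ)^2)|\le\det(I+(X^\circ)^2)$ for $|c|\le1$. Thus $f(c)+f(-c)\le2f(i)$. Together with $f(-c)\ge-\sigma N$, this shows that

$$f(c)\le C_1\sigma N\qquad(|c|\le1)$$

for an absolute constant $C_1$.

Let $f_*$ be the maximum of $f$ on $[1/\kappa_d,1]$. If $\kappa_d=1$, the bound $f_*\ge-\sigma N$ suffices. Otherwise, consider the unit disc slit along $[1/\kappa_d,1]$. Seen from $0$, the unit circle has the classical harmonic measure

$$\omega=\tfrac4\pi\arctan\kappa_d^{-1/2}\le2\kappa_d^{-1/2}.$$

The two-constants theorem [Ran95, Chapter 4] bounds a subharmonic function by the harmonic-measure average of its boundary bounds. It gives

$$0=f(0)\le\omega C_1\sigma N+(1-\omega)f_* .$$

Using $f_*\ge-\sigma N$ once more, we conclude that $f_*\ge-(C_1+1)\omega\sigma N$. This is the desired bound.

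If $\kappa_p<4C_0$, we may assume $\kappa_d\ge2$. For $c\in[1/\kappa_d,1]$, use the decoupled problem

$$\min\ \tfrac12(c^{-1}-1)x_1^2\quad\text{subject to}\quad x_1=0,\quad x_2=0,\quad x_3=0 .\tag{2}$$

It lies in $\mathcal Q_3(1,\kappa_d)$, and $\lambda_1^N=\prod_k(1-c\gamma_k)\lambda_1^0$. By Chebyshev's extremal theorem, for some $c$ this product has modulus at least

$$\Big(\frac{\sqrt{\kappa_d}-1}{\sqrt{\kappa_d}+1}\Big)^N\ge e^{-CN/\sqrt{\kappa_d}} .$$

This proves (a).

**The upper bound.** An *epoch* consists of $\ell-1$ iterations with stepsize $0$, followed by one with stepsize $\alpha$. Put $U=AS^{-1/2}$, $B=UU^\top$ and $e=S^{1/2}x+U^\top\lambda$. Then $\|U\|\le1$, and an epoch acts by

$$\lambda^+=(I-\alpha B)\lambda+\alpha U\tilde G^\ell e,\qquad e^+=\tilde G^\ell e+U^\top(\lambda^+-\lambda).\tag{3}$$

We choose the $\alpha$'s by the tree ordering of [LF71, AGZ21], and include the short estimate that we need. Let $\kappa=\max\{\kappa_d,2\}$, and let $\nu$ be a power of two in $[2\sqrt\kappa,4\sqrt\kappa)$. With $T_k$ the Chebyshev polynomials, define

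$$\tau(c)=\frac{\kappa+1-2\kappa c}{\kappa-1},\qquad p_{k,\phi}(c)=\frac{T_k(\tau(c))-\cos\phi}{T_k(\tau(0))-\cos\phi}\qquad(0<\phi<\pi).$$

All bounds below hold on $[1/\kappa,1]$, which contains the spectrum of $B$. We have $|p_{\nu,\pi/2}|\le2e^{-2\nu/\sqrt\kappa}\le\frac1{16}$.

The identity $p_{2k,\phi}=p_{k,\pi-\phi/2}\cdot p_{k,\phi/2}$ splits $p_{\nu,\pi/2}$ along a binary tree. From left to right, its leaves are $1-\alpha_jc$ for $j=1,\dots,\nu$, with $\alpha_j\in[1,\kappa]$. Every left child is bounded by $1$ and has angle at least $\pi/2$. The right child of a node with angle $\phi$ is bounded by $\cot^2(\phi/4)\le16/\phi^2$.

Every proper prefix of the leaves is a product of left children, so it is bounded by $1$. A run of consecutive leaves starting just after leaf $j$ consists of some right siblings along the path to leaf $j$, followed by left children. If the path turns left after $t$ consecutive right turns, the sibling at that turn is bounded by $(64/\pi^2)4^t\le8^{t+1}$. The path has length $\log_2\nu$, so every run is bounded by $\nu^3$.

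By Lemma 4, some $\ell=O(m^2\kappa_p\log\kappa)$ gives $\nu^4\kappa\|\tilde G\|^\ell\le\frac1{20}$ throughout the class. Run $\nu$ epochs with stepsizes $\alpha_1,\dots,\alpha_\nu$, starting from $\|e_0\|+\|\lambda_0\|\le1$. Let $e_*=\max_{j\le\nu}\|e_j\|$. Unrolling (3) gives

$$\Big\|\lambda_j-\prod_{l\le j}(I-\alpha_lB)\lambda_0\Big\|\le\frac{e_*}{20}.$$

Hence $\|\lambda_j\|\le1+e_*/20$. The second equation of (3) then gives $e_*\le2+3e_*/20$, so $e_*\le3$. After one further epoch with $\alpha=0$,

$$\|e\|+\|\lambda\|\le\tfrac3{20}+\tfrac1{16}+\tfrac3{20}<\tfrac12 .$$

The total length is $(\nu+1)\ell$, which proves (b). $\square$

### 2.3 Proof of Corollary 3

(a) Suppose that $\frac1N\sum_{k\le N}\min\{\gamma_k^2,1\}$ does not tend to zero. Theorem 1 gives an instance with $\|\mathcal M_N\|\ge e^{\sigma N}$ infinitely often. Some coordinate vector is then a suitable starting point.

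Otherwise, Cauchy–Schwarz gives $\frac1N\sum_{k\le N}\min\{|\gamma_k|,1\}\to0$. For every real $\gamma$,

$$\int_0^1\log_+\frac1{|1-c\gamma|}\,dc\le8\min\{|\gamma|,1\}.$$

Indeed, the integrand is at most $2|\gamma|$ if $|\gamma|\le\frac12$, and the integral is always at most $2/|\gamma|$. By Fatou's lemma, almost every $c\in(0,1)$ satisfies

$$\limsup_N\frac1N\sum_{k\le N}\log|1-c\gamma_k|\ge0 .$$

Use problem (2) with such a $c$ and $\lambda_1^0=1$.

(b) Let $\psi(t)=\sup_{k>t}\max\{\varphi(k),1\}/k$, which decreases to zero. Use epochs with $\alpha=1$, and give the epoch starting after iteration $t$ the length $\lceil\psi(t)^{-1/2}\rceil$.

On any regular problem, the maps (3) converge to a triangular map with diagonal blocks $0$ and $I-B$. Its spectral radius is less than $1$. So the error after $j$ epochs is $O(\vartheta^j)$ for some $\vartheta<1$. Between dual updates, $\lambda$ is fixed and $\|e\|$ does not increase.

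For large $N$, the number of completed epochs is at least

$$\tfrac12N\sqrt{\psi(N-1)}-1\ge\frac{\max\{\varphi(N),1\}}{2\sqrt{\psi(N-1)}}-1 .$$

This eventually exceeds every fixed multiple of $\varphi(N)$. $\square$

### 2.4 Final remarks

On linear systems, positive and negative dual steps cancel each other's unstable components. The instance of Theorem 1 prevents this cancellation. Its objective spreads the response to the multiplier over many time scales with nearly the same phase, and the resulting growth bound involves $\Gamma^2$ only. The exact method of multipliers still solves this instance in two iterations, since $AS^{-1}A^*=I$.

The constants in Theorem 1 and Theorem 2(a) are very large, and we have not tried to optimize them. Our lower bounds do not cover stepsizes chosen by looking at the iterates, varying penalties, or changing block orders. We also do not know whether the factor $\log(2\kappa_d)$ in Theorem 2(b) can be removed.
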